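\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}

\begin{document}

\title{On the Identifying Power of Utility Maximization \\ for Average Treatment Effects When Menus Vary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{bai2024} show that a large class of restrictions on treatment choice cannot narrow the bounds on average treatment effects implied by instrument exogeneity, and that under those restrictions the effects are identified only at infinity. This paper shows that utility maximization can take the place of identification at infinity, up to an error whose worst case we determine exactly, if the instrument varies the number of treatments on offer. Suppose the outcome lies in $[0,1]$, there are $K$ treatments, and an exogenous instrument ranges over all menus whose size belongs to a set $\cS \subseteq \{2,\dots,K\}$. If individuals take their preferred treatment from the menu, then the identified sets for the $K$ average potential outcomes have mean width at most $\prod_{m \in \cS}(1-1/m)$. Preferences, potential outcomes and their dependence are unrestricted. The worst-case mean width is the value of a small linear program and is at least half the square of this product. No design with these menu sizes has a better worst case, whatever incentives it adds. As $K$ grows, the worst case vanishes if and only if the reciprocals of the permitted menu sizes have an infinite sum. At some distributions of the data, all propensity scores are near zero and exogeneity alone is nearly uninformative, yet utility maximization nearly point identifies every average treatment effect. Finally, with $n \ge K^2$ observations and at least $a \ge 2$ treatments on every menu, the minimax mean absolute error over designs and estimators is of order $\min\{1, (a-1)/K + (a-1)^2/\log^2 n\}$. Under exogeneity alone it exceeds $1/5$.
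\end{abstract}

\section{Introduction} \label{sec:intro}

For a binary outcome, treatment and instrument, \cite{balke1997} found that the monotonicity condition of \cite{imbens1994} leaves the bounds on the average treatment effect (ATE) where instrument exogeneity puts them, unless the data refute it. \cite{heckman2001} and \cite{kitagawa2021} reached the same conclusion for richer outcomes. \cite{bai2024} extend it to multi-valued treatments and to every restriction on choices that implies generalized monotonicity, a class that includes many models derived from choice theory. In all of these models, the width of the identified set for an average potential outcome is proportional to one minus the largest propensity score for that treatment. Narrow bounds therefore require an instrument value that sends almost everyone to the treatment, which is identification at infinity in the sense of \cite{heckman1990}. \cite{bai2024} give one model that identifies the ATE without this requirement, and it assumes that everyone is a complier or a defier. This paper asks whether the ordinary economic theory of choice can replace identification at infinity.

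We show that it can do so approximately, and we determine how well. The instrument in our analysis assigns a menu of available treatments, and may attach an incentive to each. Examples are the products displayed by a platform, the providers in a network, and the schools that offer a student a seat. Every menu has at least two treatments, so nobody is forced into any treatment. Individuals maximize utility over their menu. We restrict neither the distribution of preferences nor its relation to potential outcomes.

Our main result, Theorem \ref{thm:main}, concerns the width of the identified sets for the $K$ average potential outcomes, averaged over treatments, when the outcome lies in $[0,1]$. For each set $\cS$ of permitted menu sizes, it gives the smallest number $W_K(\cS)$ that a design can guarantee for this mean width in every population. The guarantee is attained by offering all menus of the permitted sizes, without incentives, and it satisfies
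\[ \frac12 \prod_{m \in \cS}\Big(1-\frac1m\Big)^2 ~\le~ W_K(\cS) ~\le~ \prod_{m \in \cS}\Big(1-\frac1m\Big)~. \]
It follows that the guarantee tends to zero as $K$ grows if and only if $\sum 1/m$ diverges over the permitted sizes. For sizes $2,\dots,b$, it is of order $1/K + 1/b^2$, so menus that are small relative to $K$ suffice. The upper bound in the display comes from closed-form intervals, obtained by extrapolating the data in the size of the menu to a menu of size one.

The gain is due to utility maximization. We exhibit distributions of the data at which all propensity scores are arbitrarily small and the sharp bounds under exogeneity cover almost all of $[0,1]$, while the sharp bounds under utility maximization are arbitrarily narrow. We also show that, for fixed $\cS$, on the order of $K \log K$ random menus suffice for a joint version of the guarantee, and we find the minimax rate of estimation when the sample size is at least $K^2$.

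These results have two limitations, and we prove that neither can be removed. First, the guarantee applies to most treatments and to contrasts between large groups of treatments, but not to every treatment, since a treatment that everyone ranks last is never taken. Second, the worst-case estimation error falls only logarithmically in the sample size until it reaches the order of the identification error.

Several literatures are closely related. \cite{heckman2008} identify ATEs in multinomial choice models through large support, and \cite{lee2018} identify marginal treatment effects from continuous instruments. \cite{heckman2018}, \cite{navjeevan2023} and \cite{goff2024} characterize point identification in a given selection model through linear equations in the response types. \cite{goff2024} also notes that instruments which vary the available treatments satisfy a form of partial monotonicity. In our designs the equations for the ATE have no exact solution, and we study the best one-sided approximate solution. \cite{manski2007} and \cite{kamat2019} compute bounds by linear programming in models with preference types and choice sets. \cite{bai2026} compute the largest reduction in width due to an assumption in a given finite model. To our knowledge, none of this work gives a guarantee on the width for population averages under utility maximization, or says which designs achieve one. For choices without outcomes, \cite{block1960} and \cite{falmagne1978} show that data on all menus reveal the distribution of the set of alternatives ranked below a given one. Example \ref{ex:top} is an outcome version of that fact. We take menus to be exogenous throughout; \cite{wang2026} studies random utility when they are not.

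The mathematical tools are classical. The program defining $W_K(\cS)$ is a binomial moment problem in the sense of \cite{prekopa1988}, and is related to approximate inclusion--exclusion \citep{linial1990}. The divergence condition is that of \cite{muntz1914}, which also governs when expected order statistics determine a distribution \citep{huang1989}. Our two product bounds adapt ideas from proofs of M\"untz-type theorems by \cite{golitschek1983} and \cite{newman1974}. The polynomial in Lemma \ref{lem:interval} imitates the search-based constructions of \cite{beals2001} and \cite{dewolf2008}. The pairing of polynomial estimators with moment-matching lower bounds follows, among others, \cite{cai2011}.

Section \ref{sec:setup} describes the model, and Section \ref{sec:main} states the results. Sections \ref{sec:ex} and \ref{sec:exnot} give examples in which utility maximization does and does not guarantee narrow bounds. The Appendix contains the proofs.

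\section{Setup and Notation} \label{sec:setup}

We use the notation of \cite{bai2024}. The outcome $Y$, treatment $D$ and instrument $Z$ take values in finite sets $\mathcal Y$, $\mathcal D$ and $\mathcal Z$. We write $K = |\mathcal D| \ge 2$ and normalize $\min \mathcal Y = 0$ and $\max \mathcal Y = 1$. Potential outcomes $Y_d$ and potential treatments $D_z$ generate the data through $D = D_Z$ and $Y = Y_D$. We write $P$ for the distribution of $(Y,D,Z)$ and $Q$ for that of $((Y_d : d \in \mathcal D), (D_z : z \in \mathcal Z), Z)$, and say that $Q$ rationalizes $P$ if it generates $P$ in this way. Every $z \in \mathcal Z$ has positive probability.

A \emph{design} specifies $\mathcal Z$ and, for each $z \in \mathcal Z$, a menu $M(z) \subseteq \mathcal D$ and real incentives $g(z,d)$ for $d \in M(z)$. The design is known, and $D_z \in M(z)$ always. We consider two assumptions.

\begin{assumption}[Instrument Exogeneity] \label{as:exog}
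Under $Q$, the instrument $Z$ is independent of $((Y_d : d \in \mathcal D), (D_z : z \in \mathcal Z))$.
\end{assumption}

\begin{assumption}[Utility Maximization] \label{as:um}
There is a random vector $(U_d : d \in \mathcal D)$ with a Lebesgue density such that the distribution of $(D_z : z \in \mathcal Z)$ under $Q$ is the one generated by
\begin{equation} \label{eq:um}
D_z = \argmax_{d \in M(z)} ~ \big(g(z,d) + U_d\big)~.
\end{equation}
\end{assumption}

Let $\mathbf Q_E$ be the set of distributions satisfying Assumption \ref{as:exog}, and $\mathbf Q_U$ the set satisfying both assumptions. When $M(z) = \mathcal D$ for all $z$, \eqref{eq:um} is the additive random utility model in Example 4.4 of \cite{bai2024}, with $g$ known. Assumption \ref{as:um} concerns only the distribution of potential treatments, so $\mathbf Q_U$ leaves potential outcomes unrestricted in the sense of their Assumption 3.1. Given $Q \in \mathbf Q_U$, we may draw $(U_d)$ from its conditional distribution given $(D_z)$, independently of everything else. We can therefore suppose that \eqref{eq:um} holds with probability one and that $((Y_d),(U_d))$ is independent of $Z$.

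Let $\theta_d(Q) = \E_Q[Y_d]$ and $\theta(Q) = (\theta_d(Q) : d \in \mathcal D)$. For a model $\mathbf Q$, the identified set is
\[ \Theta_0(P,\mathbf Q) = \{\theta(Q) : Q \in \mathbf Q \text{ rationalizes } P\}~, \]
and $\mathbf Q$ is consistent with $P$ if this set is nonempty. In that case, let $\Theta_d(P,\mathbf Q)$ be its projection on coordinate $d$, and define the \emph{mean width}
\[ \bar w(P,\mathbf Q) = \frac1K \sum_{d \in \mathcal D} \big(\sup \Theta_d(P,\mathbf Q) - \inf \Theta_d(P,\mathbf Q)\big)~. \]

Unless stated otherwise, $\cS$ is a nonempty subset of $\{2,\dots,K\}$. Size one is excluded because a singleton menu is identification at infinity. In the \emph{complete design with sizes $\cS$}, $\mathcal Z$ consists of all subsets of $\mathcal D$ with size in $\cS$, $M(z) = z$, and $g = 0$. In this design, Assumption \ref{as:um} says only that each individual has a strict ranking of the treatments and takes the best one offered. For $m \in \cS$, we average the data over the menus of size $m$ that contain $d$:
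\[ \beta_{dm} = \binom{K-1}{m-1}^{-1} \sum_{z \ni d,\, |z| = m} \E_P[Y \one\{D = d\} \mid Z = z]~, \qquad \pi_{dm} = \binom{K-1}{m-1}^{-1} \sum_{z \ni d,\, |z| = m} P\{D = d \mid Z = z\}~. \]
Let $R_d = |\{e \in \mathcal D : U_e < U_d\}|$ be the number of treatments that the individual ranks below $d$, and let
\[ h_m(r) = \binom{r}{m-1} \bigg/ \binom{K-1}{m-1}~, \qquad r = 0,\dots,K-1~, \quad m = 1,\dots,K~. \]

\begin{lemma} \label{lem:rank}
In the complete design with sizes $\cS$, suppose $Q \in \mathbf Q_U$ rationalizes $P$. Then, for all $d \in \mathcal D$ and $m \in \cS$, $\beta_{dm} = \E_Q[Y_d h_m(R_d)]$ and $\pi_{dm} = \E_Q[h_m(R_d)]$.
\end{lemma}

To see this, note that $\E_P[Y \one\{D = d\} \mid Z = z] = \E_Q[Y_d \one\{D_z = d\}]$ by Assumption \ref{as:exog}. By Assumption \ref{as:um}, an individual takes $d$ from a menu containing it exactly when the other $m-1$ treatments are ranked below $d$. There are $\binom{R_d}{m-1}$ such menus, so summing over $z$ gives the first identity. The second follows on replacing the outcome with one.

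\section{Main Result} \label{sec:main}

For weights $c = (c_m : m \in \cS)$, which may be negative, define
\begin{equation} \label{eq:q}
q_c(r) = 1 - \sum_{m \in \cS} c_m h_m(r)~, \qquad \omega(c) = \frac1K \sum_{r=0}^{K-1} q_c(r) = 1 - \sum_{m \in \cS} \frac{c_m}{m}~.
\end{equation}
The last equality uses $\sum_{r=0}^{K-1} \binom{r}{m-1} = \binom Km$. Call $c$ \emph{admissible} if $q_c(r) \ge 0$ for $r = 0,\dots,K-1$, and let
\begin{equation} \label{eq:W}
W_K(\cS) = \min\{\omega(c) : c \text{ is admissible}\}~.
\end{equation}
This linear program has $|\cS|$ variables and $K$ constraints. The minimum is attained because $c = 0$ is admissible and $\omega(c) \ge 0$ for admissible $c$.

\begin{theorem} \label{thm:main}
Let $\cS$ be a nonempty subset of $\{2,\dots,K\}$.
\begin{enumerate}[\rm (a)]
\item In the complete design with sizes $\cS$, $\bar w(P,\mathbf Q_U) \le W_K(\cS)$ for every $P$ consistent with $\mathbf Q_U$.
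\item In every design whose menu sizes lie in $\cS$, with any incentives, there is a $P$ consistent with $\mathbf Q_U$ for which $\bar w(P,\mathbf Q_U) \ge W_K(\cS)$.
\item We have
\[ \frac12 \prod_{m \in \cS}\Big(1-\frac1m\Big)^2 \le W_K(\cS) \le \prod_{m \in \cS}\Big(1-\frac1m\Big)~. \]
\item If $\cS = \{a,\dots,b\}$ with $2 \le a \le b \le K$, then
\[ \frac13\left(\frac{a-1}{K} + \frac{(a-1)^2}{b^2}\right) \le W_K(\cS) \le \frac{a-1}{K} + 32\,\frac{(a-1)^2}{b^2}~. \]
\end{enumerate}
\end{theorem}

Parts (a) and (b) say that $W_K(\cS)$ is exactly the best guarantee that utility maximization can offer with menu sizes $\cS$. They follow from Theorems \ref{thm:bounds} and \ref{thm:uniform}, developed in Sections \ref{sec:bounds} and \ref{sec:power}. Parts (c) and (d) evaluate the guarantee. In part (d), the first term is due to the $a-1$ treatments at the bottom of an individual's ranking, which are never chosen. The second term is the cost of not offering menus larger than $b$. Part (c) gives the following criterion for identification in the limit.

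\begin{corollary} \label{cor:muntz}
Let $\cS_\infty$ be a nonempty subset of $\{2,3,\dots\}$. There is a sequence of designs indexed by $K$, with menu sizes in $\cS_\infty$, along which $\sup_P \bar w(P,\mathbf Q_U) \to 0$ as $K \to \infty$ if and only if
\[ \sum_{m \in \cS_\infty} \frac1m = \infty~. \]
Here the supremum is over all $P$ consistent with $\mathbf Q_U$.
\end{corollary}

The criterion is unaffected by deleting finitely many sizes, so small menus are not needed. It holds, for example, if the permitted sizes are the primes above one hundred.

\subsection{Bounds under Utility Maximization} \label{sec:bounds}

For weights $c$, define the following functions of $P$:
\[ L_d(c) = \sum_{m \in \cS} c_m \beta_{dm}~, \qquad \omega_d(c) = 1 - \sum_{m \in \cS} c_m \pi_{dm}~. \]

\begin{theorem} \label{thm:bounds}
In the complete design with sizes $\cS$, suppose $P$ is consistent with $\mathbf Q_U$ and $c$ is admissible. Then
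\begin{equation} \label{eq:box}
\Theta_0(P,\mathbf Q_U) \subseteq \prod_{d \in \mathcal D} \big[L_d(c),~ L_d(c) + \omega_d(c)\big] \qquad \text{and} \qquad \frac1K \sum_{d \in \mathcal D} \omega_d(c) = \omega(c)~.
\end{equation}
\end{theorem}

The intuition is as follows. A singleton menu would reveal $\E_Q[Y_d]$, giving every individual weight one. By Lemma \ref{lem:rank}, menus of size $m$ give an individual weight $h_m(R_d)$, so larger menus select more strongly on a taste for $d$. A signed combination of sizes cancels this selection and gives weight $1 - q_c(R_d)$. The shortfall $q_c(R_d)$ can be made small except at the lowest ranks. Any one treatment may be ranked low by many people, but every individual fills each rank exactly once. The shortfall averaged over treatments is therefore the same in all populations.

Admissible weights can be written down without solving \eqref{eq:W}.

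\begin{lemma} \label{lem:lagrange}
The weights
\begin{equation} \label{eq:lagrange}
c^\ast_m = \prod_{m' \in \cS \setminus \{m\}} \frac{m'-1}{m'-m}~, \qquad m \in \cS~,
\end{equation}
are admissible, and $\omega(c^\ast) = \prod_{m \in \cS}(1-1/m)$.
\end{lemma}

With these weights, $L_d(c^\ast)$ is found by fitting a polynomial of degree at most $|\cS|-1$ through the points $(m,\beta_{dm})$ and evaluating it at $m = 1$. We do not assume that $\beta_{dm}$ is a polynomial in $m$ of this degree. Utility maximization determines the sign of the extrapolation error, and the same extrapolation applied to $\pi_{dm}$ bounds its size.

\begin{corollary} \label{cor:ate}
In the complete design with sizes $\cS$, suppose $P$ is consistent with $\mathbf Q_U$. The width of the identified set for $\E_Q[Y_j - Y_k]$ under $\mathbf Q_U$, averaged over pairs $j \ne k$, is at most $2W_K(\cS)$. For any $\lambda \in \mathbb R^K$, the width of the identified set for $\sum_d \lambda_d \E_Q[Y_d]$ is at most $K \max_d |\lambda_d|\, W_K(\cS)$.
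\end{corollary}

For instance, if the treatments are split into two groups of equal size, then the difference between the group averages of $\E_Q[Y_d]$ is identified up to an interval of width $2W_K(\cS)$.

\begin{remark} \label{rem:size}
If menus of each size are drawn uniformly, then $\beta_{dm} = (K/m)\E_P[Y \one\{D = d\} \mid |Z| = m]$, and similarly for $\pi_{dm}$. The bounds in \eqref{eq:box} then require a record of only the size of each menu. The same bounds apply to $Q\{Y_d \le y\}$ on replacing $Y$ with $\one\{Y \le y\}$.
\end{remark}

\subsection{Identifying Power of Utility Maximization} \label{sec:power}

We do not claim that \eqref{eq:box} is sharp at every $P$. With the optimal weights, however, each interval is sharp at the following distributions, which are thus least favorable. Call $P$ \emph{uniform with mean $\mu$} if $D$ is uniform on $M(z)$ given $Z = z$, $Y$ is independent of $(D,Z)$, and $\E_P[Y] = \mu$.

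\begin{theorem} \label{thm:uniform}
Consider a design whose menu sizes lie in $\cS$, and let $P$ be uniform with mean $\mu$. Write $W = W_K(\cS)$ and $a = \min \cS$. Then, for every $d \in \mathcal D$,
\begin{equation} \label{eq:uniformU}
\Theta_d(P,\mathbf Q_U) \supseteq \big[(1-W)\mu,~ (1-W)\mu + W\big]~.
\end{equation}
In the complete design with sizes $\cS$, \eqref{eq:uniformU} holds with equality, while
\begin{equation} \label{eq:uniformE}
\Theta_d(P,\mathbf Q_E) = \Big[\frac{\mu}{a},~ \frac{\mu}{a} + 1 - \frac1a\Big]~.
\end{equation}
\end{theorem}

At these distributions, exogeneity alone learns about $\E_Q[Y_d]$ only from the smallest menus, where the propensity score is largest. Utility maximization also learns from the larger menus, although the treatment is taken less often there.

\begin{corollary} \label{cor:power}
For every $\epsilon \in (0,1)$, there are a number of treatments $K$, a design, and a $P$ consistent with $\mathbf Q_U$ such that, for all $d$ and $z$, $P\{D = d \mid Z = z\} \le \epsilon$, $\Theta_d(P,\mathbf Q_E)$ has width at least $1-\epsilon$, and $\Theta_d(P,\mathbf Q_U)$ has width at most $\epsilon$.
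\end{corollary}

Measured by the maximal reduction in width, as in \cite{bai2026}, the identifying power of utility maximization can thus come arbitrarily close to the whole range of the outcome.

\begin{remark} \label{rem:gm}
Generalized monotonicity requires, for each $d$, a value $z^\ast$ such that $D_{z^\ast} = d$ whenever $D_z = d$ for some $z$. It fails in a complete design with $\min \cS < K$ if all rankings have positive probability. Indeed, $z^\ast$ would have to contain $d$, and it also contains some $e \ne d$. Some menu $z$ contains $d$ but not $e$, and an individual who ranks $e$ first and $d$ second has $D_z = d$ and $D_{z^\ast} = e$. Our results therefore agree with the necessary condition for identifying power in Remark 3.3 of \cite{bai2024}.
\end{remark}

\subsection{Fewer Menus and Finite Samples} \label{sec:finite}

Complete designs have many instrument values. Far fewer are needed to control the mean distance between any two points of the identified set, which is the quantity that bounds the width for the contrasts $\sum_d \lambda_d \E_Q[Y_d]$ in Corollary \ref{cor:ate}.

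\begin{theorem} \label{thm:sparse}
Let $c$ be admissible and $\sigma^2 = \sum_{m \in \cS} c_m^2/m^2$. Form a design with $g = 0$ by drawing $N$ menus of each size in $\cS$, independently and uniformly. With probability at least $1 - K^{-K}$, the design is such that, for every $P$ and all $\theta,\theta' \in \Theta_0(P,\mathbf Q_U)$,
\[ \frac1K \sum_{d \in \mathcal D} |\theta_d - \theta'_d| \le \omega(c) + 8\sigma \sqrt{\frac{K \log K}{N}}~. \]
\end{theorem}

For the weights in \eqref{eq:lagrange}, $\sigma$ depends on $\cS$ but not on $K$.

We turn last to estimation. Suppose a researcher must offer at least $a$ treatments on every menu. The researcher chooses a design, a distribution for $Z$, and an estimator $\hat\theta$ based on $n$ independent observations of $(Y,D,Z)$. Define
\[ \rho_U(K,a,n) = \inf \, \sup_{Q} ~ \E_Q\Big[\frac1K \sum_{d \in \mathcal D} |\hat\theta_d - \theta_d(Q)|\Big]~, \]
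where the infimum is over these choices and the supremum is over $Q \in \mathbf Q_U$ with the chosen distribution of $Z$. Define $\rho_E(K,a,n)$ in the same way with $\mathbf Q_E$ in place of $\mathbf Q_U$.

\begin{theorem} \label{thm:rate}
There are universal constants $0 < C_1 < C_2 < \infty$ such that, for all $2 \le a \le K$ and $n \ge K^2$,
\[ C_1 \min\left\{1,~ \frac{a-1}{K} + \frac{(a-1)^2}{\log^2 n}\right\} \le \rho_U(K,a,n) \le C_2 \min\left\{1,~ \frac{a-1}{K} + \frac{(a-1)^2}{\log^2 n}\right\}~. \]
In contrast, $\rho_E(K,a,n) \ge 2^{-1/a} - 1/2 > 1/5$ for every $n$.
\end{theorem}

For fixed $a$, uniformly consistent estimation is therefore possible under utility maximization as $K \to \infty$ with $n \ge K^2$, and impossible under exogeneity alone. The rate is slow because extrapolating from many sizes requires large weights. The lower bound shows that no other design or estimator avoids this cost. We have not tried to optimize the constants.

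\section{Examples in Which Utility Maximization Narrows the Bounds} \label{sec:ex}

\begin{example} \label{ex:23}
Let $K \ge 3$, and suppose that all pairs and triples of treatments are offered. The weights in \eqref{eq:lagrange} are $(2,-1)$, so
\[ 2\beta_{d2} - \beta_{d3} ~\le~ \E_Q[Y_d] ~\le~ 2\beta_{d2} - \beta_{d3} + 1 - 2\pi_{d2} + \pi_{d3}~. \]
These intervals have mean width exactly $1/3$ in every population. The weights for which $q_c(r) = (1 - 3r/(2K-1))^2$ give mean width $(K+1)/(4K-2)$, which tends to $1/4$. At a uniform $P$, exogeneity alone gives width $1/2$.
\end{example}

\begin{example} \label{ex:2b}
Let $\cS = \{2,\dots,b\}$ with $b$ fixed. In Appendix \ref{app:2b}, we show that
\[ \lim_{K \to \infty} W_K(\cS) = \frac{1}{\lfloor (b+1)^2/4 \rfloor}~. \]
The limit is $1/4$, $1/6$, $1/9$ and $1/30$ for $b = 3$, $4$, $5$ and $10$. Under generalized monotonicity, a width of $1/30$ would require an instrument value at which almost $97$ percent of individuals take the treatment.
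\end{example}

\begin{example} \label{ex:top}
Suppose that all menus with at least $a$ treatments are offered, so that $\cS = \{a,\dots,K\}$. In Appendix \ref{app:top}, we show that for every $P$ consistent with $\mathbf Q_U$,
\begin{equation} \label{eq:top}
\Theta_0(P,\mathbf Q_U) = \prod_{d \in \mathcal D} \big[L_d(c^\ast),~ L_d(c^\ast) + \omega_d(c^\ast)\big]~, \qquad \sum_{d \in \mathcal D} \omega_d(c^\ast) = a-1~.
\end{equation}
The closed-form bounds are thus jointly sharp. The identified set is also unchanged by any further restriction on the distribution of potential treatments that is consistent with $P$, such as a parametric model for $(U_d)$. Theorem 3.2 of \cite{bai2024} establishes the same property for generalized monotonicity. Here it holds for a set that can be much smaller than the one under exogeneity.
\end{example}

\begin{example} \label{ex:outside}
Modify the complete design by letting individuals always decline treatment in favor of an outside option with utility $U_0$. Let $A_d = \one\{U_d > U_0\}$, and let $R_d$ still be the rank among the $K$ active treatments. The argument for Lemma \ref{lem:rank} now gives $\beta_{dm} = \E_Q[Y_d A_d h_m(R_d)]$ and $\pi_{dm} = \E_Q[A_d h_m(R_d)]$. For admissible $c$, it follows that
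\[ \theta_d(Q) - L_d(c) = \E_Q[Y_d(1 - A_d + A_d q_c(R_d))]~, \qquad \omega_d(c) = \E_Q[1 - A_d + A_d q_c(R_d)]~. \]
The intervals in \eqref{eq:box} therefore remain valid. With the optimal weights, their mean width is at most
\[ \frac1K \sum_{d \in \mathcal D} Q\{U_0 > U_d\} + W_K(\cS)~. \]
The first term is the mean width in a multi-arm trial with one-sided noncompliance that offers each treatment on its own, as in Example 4.1 of \cite{bai2024}. Menus come within $W_K(\cS)$ of that trial without including any of its arms.
\end{example}

\section{Examples in Which Wide Bounds Remain} \label{sec:exnot}

\begin{example} \label{ex:single}
Suppose all menus have the same size $m$. Since $\max_r h_m(r) = 1$, we have $W_K(\{m\}) = 1 - 1/m$. In the complete design, \eqref{eq:uniformU} and \eqref{eq:uniformE} then coincide, so varying only the content of menus gains nothing at a uniform $P$. The case $m = K$ is the usual additive random utility model, in which the instrument changes only incentives. By Theorem \ref{thm:main}(b), no such design guarantees a mean width below $1 - 1/K$. Incentives may help in particular populations, but preferences can be too strong for any given incentives to affect choices.
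\end{example}

\begin{example} \label{ex:squares}
Suppose the permitted sizes are $4, 9, 16, \dots$. Because $\prod_{k \ge 2}(1 - 1/k^2) = 1/2$, Theorem \ref{thm:main} implies that the worst-case mean width is at least $1/8$ for every $K \ge 4$ and every design with these sizes. An unbounded number of menu sizes is therefore not enough.
\end{example}

\begin{example} \label{ex:last}
Fix a treatment $d$ and any design without singleton menus. If $U_d$ is far enough below all other utilities for every individual, then $d$ is never taken and $\Theta_d(P,\mathbf Q_U) = [0,1]$. No such design gives a nontrivial guarantee for a treatment named in advance. In a complete design, the observable widths $\omega_d(c)$ show the researcher which treatments are tightly bounded, and at most a fraction $\omega(c)/t$ of them can exceed $t > 0$.
\end{example}

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:main}}

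We first prove two lemmas, which are also used for Theorem \ref{thm:rate}. The first gives a bounded function that is orthogonal to the relevant monomials and yields the lower bounds. The second constructs weights for an interval of sizes. Throughout, $f[x_0,\dots,x_k]$ denotes a divided difference, and $\Delta$ is the forward difference operator.

\subsubsection{Auxiliary Results}

\begin{lemma} \label{lem:psi}
For every finite $\cS \subset \{2,3,\dots\}$, there is a measurable $\psi : (0,1) \to [-1,1]$ such that
\[ \int_0^1 \psi(x) x^{m-1} dx = 0 ~\text{ for all } m \in \cS~, \qquad \int_0^1 \psi(x) dx = \frac12 \prod_{m \in \cS} \frac{m-1}{m+1}~. \]
If $\cS = \{a,\dots,b\}$, the last integral is at least $(a-1)^2/(2b^2)$.
\end{lemma}

\begin{proof}
The rational function
\[ G(u) = \frac{2}{(u+1)^2} \prod_{m \in \cS} \frac{m-u}{m+u} \]
vanishes at infinity and has only negative real poles. By partial fractions, $G(u) = \int_0^\infty e^{-ut} \gamma(t) dt$ for $\operatorname{Re} u \ge 0$, where $\gamma$ is real, continuous and exponentially decaying. For real $s$, $|G(is)| = 2/(1+s^2)$. Fourier inversion gives $|\gamma(t)| \le (2\pi)^{-1} \int_{\mathbb R} |G(is)| ds = 1$ for $t > 0$. Set $\psi(x) = \gamma(-\log x)$. Then $\int_0^1 \psi(x) x^{u-1} dx = G(u)$, and we take $u \in \cS$ and $u = 1$. For $\cS = \{a,\dots,b\}$, the product telescopes to $(a-1)a/(b(b+1))$, and $a/(b+1) \ge (a-1)/b$.
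\end{proof}

\begin{lemma} \label{lem:interval}
Let $2 \le a \le K$ and $b \ge a$ be integers, and let $\cS = \{a,\dots,\min\{b,K\}\}$. There is an admissible $c$ such that
\[ \omega(c) \le \frac{a-1}{K} + 32\,\frac{(a-1)^2}{b^2} \qquad \text{and} \qquad \max_{m \in \cS} |c_m| \le 31^b~. \]
\end{lemma}

\begin{proof}
Write $\alpha = a-1$ and $J = \lceil b/(2\alpha) \rceil$, so that $2\alpha(J-1) \le b-1$.

\medskip \noindent \underline{Part 1: construct a polynomial}

Let $T_k$ be the Chebyshev polynomial of degree $k$, and let
\begin{equation} \label{eq:fejer}
f(x) = \frac{1}{J^2} \sum_{|k| < J} (J - |k|)\, T_{|k|}(1-2x)~.
\end{equation}
This polynomial has degree $J-1$. The formula for the Fej\'er kernel gives $f(\sin^2 \phi) = \sin^2(J\phi)/(J^2 \sin^2 \phi)$. Hence $f(0) = 1$, and $0 \le f(x) \le \min\{1, 1/(J^2 x)\}$ on $(0,1]$.

Put $f_i(r) = f((r-i)/K)$ for $0 \le i < \alpha$. Define polynomials $s_{t,i}(r)$ by $s_{0,i} = \one\{i = 0\}$ and
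\begin{equation} \label{eq:recursion}
s_{t+1,i} = f_i s_{t,i} + (1 - f_{i-1}) s_{t,i-1}~, \qquad 0 \le i < \alpha~,
\end{equation}
where the second term is absent for $i = 0$. Let $q = \sum_{i=0}^{\alpha-1} s_{2\alpha,i}$. Its degree is at most $2\alpha(J-1) \le b-1$.

\medskip \noindent \underline{Part 2: bound its values}

Fix $r \in \{0,\dots,K-1\}$. Consider a counter that starts at zero and stops on reaching $\alpha$. In each round, a counter at $i < \alpha$ stays with probability $f_i(r)$ and moves to $i+1$ otherwise. If $r < \alpha$, the counter cannot pass $r$, because $f_r(r) = 1$. It therefore visits only states $i \le r$, at which $f_i(r) \in [0,1]$, and it is well defined. By \eqref{eq:recursion}, $q(r)$ is the probability that the counter is below $\alpha$ after $2\alpha$ rounds. Thus $0 \le q(r) \le 1$, and $q(r) = 1$ for $r < \alpha$.

For $r \ge \alpha$, let $j = r - \alpha + 1$ and $\eta = K/(J^2 j)$. Then $f_i(r) \le \eta$ for all $i < \alpha$. There are at most $4^\alpha$ paths that end below $\alpha$, and each stays at least $\alpha + 1$ times. If $4\eta \le 1$, it follows that $q(r) \le 4^\alpha \eta^{\alpha+1} \le (4\eta)^2$. In all cases, $q(r) \le \min\{1, (B/j)^2\}$ with $B = 4K/J^2$. Consequently,
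\begin{equation} \label{eq:qsum}
\frac1K \sum_{r=0}^{K-1} q(r) \le \frac{\alpha}{K} + \frac1K \int_0^\infty \min\{1, (B/x)^2\} dx = \frac{\alpha}{K} + \frac{8}{J^2} \le \frac{\alpha}{K} + 32\,\frac{\alpha^2}{b^2}~.
\end{equation}

\medskip \noindent \underline{Part 3: recover and bound the weights}

Newton's formula gives $q(r) = \sum_{k=0}^{b-1} \Delta^k q(0) \binom rk$. The term with $k = 0$ equals one. The terms with $1 \le k < \alpha$ vanish because $q(0) = \dots = q(\alpha-1) = 1$, and those with $k \ge K$ vanish on $\{0,\dots,K-1\}$. Hence $q = q_c$ on this set, where
\[ c_m = -\binom{K-1}{m-1} \Delta^{m-1} q(0)~, \qquad m \in \cS~. \]
By Part 2, $c$ is admissible, and \eqref{eq:qsum} bounds $\omega(c)$.

Let $p(x) = q(Kx)$ and $k = m-1 \le K-1$. By Cauchy's formula for divided differences,
\[ |c_m| \le \frac{K^k}{k!} |\Delta^k q(0)| = \big|p[0, \tfrac1K, \dots, \tfrac kK]\big| = \left| \frac{1}{2\pi i} \oint_{|x| = 2} \frac{p(x)\, dx}{\prod_{l=0}^k (x - l/K)} \right| \le 2 \max_{|x| = 2} |p(x)|~. \]
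When $|x| = 2$, $f_i(Kx) = f(\xi)$ for some $\xi$ with $|1 - 2\xi| \le 7$. The recurrence $T_{k+1}(v) = 2vT_k(v) - T_{k-1}(v)$ gives $|T_k(v)| \le 15^k$ for $|v| \le 7$. The coefficients in \eqref{eq:fejer} are nonnegative and sum to one, so $|f_i| \le 15^{J-1}$. It follows that $|f_i| + |1 - f_i| \le 31^{J-1}$; for $J = 1$ this holds because $f \equiv 1$. By \eqref{eq:recursion}, $\sum_i |s_{t,i}|$ grows by at most this factor in each round. Thus $|p(x)| \le 31^{b-1}$ on the circle, and $|c_m| \le 31^b$.
\end{proof}

\subsubsection{Proof of the Theorem}

Part (a) is Theorem \ref{thm:bounds} applied to a minimizer in \eqref{eq:W}. Part (b) follows from \eqref{eq:uniformU}. The upper bound in (c) is Lemma \ref{lem:lagrange}, and the upper bound in (d) is Lemma \ref{lem:interval}.

For the lower bounds, let $c$ be admissible, and let $X$ be binomial with parameters $K-1$ and $x$. Since $\E\binom{X}{m-1} = \binom{K-1}{m-1} x^{m-1}$,
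\begin{equation} \label{eq:mix}
\tilde q(x) := 1 - \sum_{m \in \cS} c_m x^{m-1} = \E[q_c(X)] \ge 0 ~\text{ on } [0,1]~, \qquad \int_0^1 \tilde q(x) dx = \omega(c)~.
\end{equation}
With $\psi$ from Lemma \ref{lem:psi}, we obtain $\omega(c) \ge \int_0^1 \tilde q \psi = \int_0^1 \psi$. This proves the lower bound in (c), because $(m-1)/(m+1) \ge (1-1/m)^2$. For $\cS = \{a,\dots,b\}$, it gives $(a-1)^2/b^2 \le 2\omega(c)$. In addition, $q_c(r) = 1$ for $r \le a-2$, so \eqref{eq:q} gives $(a-1)/K \le \omega(c)$. Adding these two inequalities proves the lower bound in (d). \qed

\subsection{Proof of Theorem \ref{thm:bounds}}

Let $Q \in \mathbf Q_U$ rationalize $P$. By Lemma \ref{lem:rank},
\begin{equation} \label{eq:gap}
\theta_d(Q) - L_d(c) = \E_Q[Y_d\, q_c(R_d)]~, \qquad \omega_d(c) = \E_Q[q_c(R_d)]~.
\end{equation}
Since $0 \le Y_d \le 1$ and $q_c \ge 0$, the first quantity lies between zero and the second. With probability one, $(R_d : d \in \mathcal D)$ is a permutation of $(0,\dots,K-1)$. Hence $\sum_d q_c(R_d) = K\omega(c)$, and taking expectations completes the proof. \qed

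\subsection{Proof of Lemma \ref{lem:lagrange}}

Let $\cS = \{m_1 < \dots < m_s\}$. For any function $f$ on $\{1,\dots,K\}$, the sum $\sum_m c^\ast_m f(m)$ is the value at one of the polynomial of degree at most $s-1$ that agrees with $f$ on $\cS$. Newton's remainder formula gives
\begin{equation} \label{eq:remainder}
f(1) - \sum_{m \in \cS} c^\ast_m f(m) = (-1)^s f[1,m_1,\dots,m_s] \prod_{m \in \cS}(m-1)~.
\end{equation}
For $f(m) = 1/m$, the divided difference is $(-1)^s/\prod_{m \in \cS} m$. Hence $\omega(c^\ast) = \prod_{m \in \cS}(1 - 1/m)$.

For admissibility, fix $r$, let $j = K-1-r$, and take
\[ f(m) = h_m(r) = \binom{K-m}{j} \bigg/ \binom{K-1}{j}~. \]
Since $f(1) = 1$, the left side of \eqref{eq:remainder} is $q_{c^\ast}(r)$. By Pascal's rule, for $m + s \le K$,
\[ (-1)^s \Delta^s f(m) = \binom{K-m-s}{j-s} \bigg/ \binom{K-1}{j} \ge 0~, \]
where a binomial coefficient with a negative lower entry is zero. Thus $(-1)^s f[x_0,\dots,x_s] \ge 0$ whenever $x_0 < \dots < x_s$ are consecutive integers in $\{1,\dots,K\}$.

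The same sign holds for arbitrary nodes in this set, by an argument of \cite{popoviciu1934}. If an integer $t$ between $x_0$ and $x_s$ is not a node, then
\[ f[x_0,\dots,x_s] = \frac{t - x_0}{x_s - x_0} f[x_0,\dots,x_{s-1},t] + \frac{x_s - t}{x_s - x_0} f[t,x_1,\dots,x_s]~. \]
Both sets of nodes on the right have a smaller range, so the claim follows by induction on $x_s - x_0$. By \eqref{eq:remainder}, $q_{c^\ast}(r) \ge 0$. \qed

\subsection{Proof of Theorem \ref{thm:uniform}} \label{app:uniform}

Fix $d$, and let $F$ be the distribution of $Y$ under $P$. In each construction, $Z$ has its distribution under $P$ and is independent of all other variables.

We first note that, in any design, taking the best available treatment according to a random ranking satisfies Assumption \ref{as:um}. Given ranks $(R_e)$, let $U_e = (2 + 2\max|g|) R_e + V_e$, where the $V_e$ are independent and uniform on $[0,1]$. This vector has a density, and the incentives never overturn the ranking.

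\medskip \noindent \underline{Part 1: utility maximization}

By \eqref{eq:W}, $1 - W$ is the maximum of $\sum_m c_m/m$ subject to $\sum_m c_m h_m(r) \le 1$ for all $r$. Linear programming duality gives numbers $\nu_0,\dots,\nu_{K-1} \ge 0$ such that
\begin{equation} \label{eq:dual}
\sum_r \nu_r = 1 - W~, \qquad \sum_r \nu_r h_m(r) = \frac1m ~\text{ for all } m \in \cS~.
\end{equation}
Fix $t \in [0,1]$ and construct $Q$ as follows. Order the treatments other than $d$ uniformly at random, and draw their potential outcomes independently from $F$. Independently of these draws, proceed in one of two ways. With probability $\nu_r$, place $d$ above exactly $r$ of the other treatments and draw $Y_d$ from $F$. With the remaining probability $W$, place $d$ last and let $Y_d$ be Bernoulli with mean $t$. Individuals choose according to the resulting ranking, so $Q \in \mathbf Q_U$.

On a menu without $d$, the choice is uniform. Consider a menu of size $m$ that contains $d$. If $r$ treatments lie below $d$, they form a uniformly random subset of the others, so $d$ is chosen with probability $h_m(r)$. Since $m \ge 2$, the last group never chooses $d$. By \eqref{eq:dual}, $d$ is chosen with probability $1/m$, and by symmetry so is each of the other treatments on the menu. Given the menu and the choice, the outcome has distribution $F$. Thus $Q$ rationalizes $P$, and $\theta_d(Q) = (1-W)\mu + Wt$. This proves \eqref{eq:uniformU}.

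In the complete design, $\beta_{dm} = \mu/m$ and $\pi_{dm} = 1/m$. For a minimizer $c$ in \eqref{eq:W}, we have $L_d(c) = (1-W)\mu$ and $\omega_d(c) = W$. Theorem \ref{thm:bounds} then gives equality in \eqref{eq:uniformU}.

\medskip \noindent \underline{Part 2: exogeneity alone}

Let $z$ be a menu of size $a$ containing $d$. If $Q \in \mathbf Q_E$ rationalizes $P$, then
\[ \theta_d(Q) = \frac{\mu}{a} + \E_Q[Y_d \one\{D_z \ne d\}]~, \]
and the last term lies in $[0, 1 - 1/a]$. This is the bound of \cite{manski1990}.

For the converse, let an individual be willing to take $d$ with probability $1/a$. Facing a menu $z$ that contains $d$, a willing individual takes $d$ with probability $a/|z|$. In every other case, the individual chooses uniformly from $z \setminus \{d\}$. Draw all potential outcomes independently from $F$, except that $Y_d$ is Bernoulli with mean $t$ for unwilling individuals. The resulting $Q \in \mathbf Q_E$ rationalizes $P$, and $\theta_d(Q) = \mu/a + (1 - 1/a)t$. This proves \eqref{eq:uniformE}. \qed

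\subsection{Proofs of Corollaries \ref{cor:muntz}--\ref{cor:power}}

Corollary \ref{cor:muntz} follows from parts (a)--(c) of Theorem \ref{thm:main} with $\cS = \cS_\infty \cap \{2,\dots,K\}$, because $\prod_{m \in \cS_\infty}(1 - 1/m) = 0$ if and only if $\sum_{m \in \cS_\infty} 1/m = \infty$.

For Corollary \ref{cor:ate}, let $c$ be a minimizer in \eqref{eq:W}. By Theorem \ref{thm:bounds}, the width for $\sum_d \lambda_d \theta_d$ is at most $\sum_d |\lambda_d| \omega_d(c)$. The $\omega_d(c)$ are nonnegative with mean $W_K(\cS)$, which gives both claims.

For Corollary \ref{cor:power}, take integers $a \ge 1/\epsilon$ and $K \ge a/\epsilon$, the complete design with sizes $\{a,\dots,K\}$, and a uniform $P$. Theorem \ref{thm:main}(c) gives $W_K(\cS) \le (a-1)/K \le \epsilon$, and Theorem \ref{thm:uniform} gives the result. \qed

\subsection{Proof of Theorem \ref{thm:sparse}}

If $\sigma = 0$, then $\omega(c) = 1$ and there is nothing to prove. Otherwise, denote the menus by $z_{mi}$ for $m \in \cS$ and $i = 1,\dots,N$. For a ranking with ranks $(R_d)$, define
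\[ v_d = \sum_{m \in \cS} \frac{c_m K}{mN} \sum_{i=1}^N \one\{d \text{ is the best treatment in } z_{mi}\}~, \qquad e_d = 1 - v_d - q_c(R_d)~, \qquad H = \frac1K \sum_d |e_d|~. \]
Each menu has one best treatment, so $K^{-1} \sum_d (1 - v_d) = \omega(c)$.

Fix the ranking and treat the menus as random. A uniform menu of size $m$ has best treatment $d$ with probability $(m/K) h_m(R_d)$. Hence $\E[e_d] = 0$ and $\sum_d \operatorname{Var}(e_d) \le K^2 \sigma^2/N$, which gives $\E[H] \le \sigma \sqrt{K/N}$. Changing one menu of size $m$ changes $H$ by at most $2|c_m|/(mN)$. The bounded differences inequality \citep{mcdiarmid1989} therefore gives
\[ \Pr\{H > \E[H] + t\} \le \exp\big(-N t^2/(2\sigma^2)\big)~. \]
Take $t = 2\sigma \sqrt{K \log K/N}$ and sum over the $K! \le K^K$ rankings. With probability at least $1 - K^{-K}$, every ranking has $H \le 4\sigma \sqrt{K \log K/N}$.

Fix menus with this property, and let $Q \in \mathbf Q_U$ rationalize $P$. The quantities $\ell_d = \E_Q[Y_d v_d]$ and $\kappa_d = \E_Q[1 - v_d]$ are determined by $P$, and the $\kappa_d$ have mean $\omega(c)$. Since $1 - v_d \ge -|e_d|$,
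\[ -\E_Q|e_d| ~\le~ \E_Q[Y_d(1 - v_d)] = \theta_d(Q) - \ell_d = \kappa_d - \E_Q[(1 - Y_d)(1 - v_d)] ~\le~ \kappa_d + \E_Q|e_d|~. \]
If $Q' \in \mathbf Q_U$ also rationalizes $P$, then $|\theta_d(Q) - \theta_d(Q')| \le \kappa_d + \E_Q|e_d| + \E_{Q'}|e_d|$. Averaging over $d$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Write $\alpha = a-1$.

\medskip \noindent \underline{Part 1: upper bound under utility maximization}

The constant estimator $1/2$ has risk at most $1/2$. Let $b = \lfloor (\log n)/34 \rfloor$. If $b < a$, then $\log n < 34a \le 68\alpha$, and the constant estimator suffices.

Suppose $b \ge a$, so that $b \ge (\log n)/68$. Take $\cS$ and $c$ from Lemma \ref{lem:interval} and use the complete design. Draw the size of each menu uniformly from $\cS$, and then draw the menu uniformly given its size. Let
\[ \hat\theta_d = \frac1n \sum_{i=1}^n |\cS|\, c_{|Z_i|}\, \frac{K}{|Z_i|}\, Y_i \one\{D_i = d\}~. \]
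By Remark \ref{rem:size}, $\E[\hat\theta_d] = L_d(c)$. Each observation contributes to only one coordinate, so $\sum_d \operatorname{Var}(\hat\theta_d) \le (b\, 31^b K)^2/n$. Using $n \ge K^2$ and $b\, 31^b \le 62^b \le n^{1/8}$, we obtain
\[ \frac1K \sum_d \E|\hat\theta_d - L_d(c)| \le b\, 31^b \sqrt{K/n} \le n^{-1/8}~. \]
By Theorem \ref{thm:bounds} and Lemma \ref{lem:interval}, the risk is at most $\alpha/K + 32\alpha^2/b^2 + n^{-1/8}$. The upper bound follows because $n^{-1/8} \log^2 n$ is bounded.

\medskip \noindent \underline{Part 2: lower bound under utility maximization}

We use Le Cam's two-point inequality. Suppose $\theta_d(Q_+) - \theta_d(Q_-) = \delta \ge 0$ for every $d$, and the two distributions of the sample are at total variation distance at most $\tau$. The triangle inequality, integrated against the minimum of the two distributions, shows that every estimator has risk at least $\delta(1 - \tau)/2$ under $Q_+$ or $Q_-$.

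Fix any design with menus of size at least $a$ and any distribution of $Z$. Let $(X_d)$ be independent and uniform on $(0,1)$, and let individuals take the available treatment with the largest $X_d$. As noted in Appendix \ref{app:uniform}, this satisfies Assumption \ref{as:um}. Given $(X_d)$, let $Y_d$ be Bernoulli with mean $(1 \pm \varphi_d)/2$ under $Q_\pm$. We use two choices of $\varphi_d$.

First, let $\varphi_d$ indicate that $X_d$ is among the $\alpha$ smallest coordinates. Those treatments are never chosen, so $\tau = 0$ and $\delta = \alpha/K$. Hence $\rho_U \ge \alpha/(2K)$.

Second, let $b = \max\{a, \lceil \log_2 n \rceil\}$, take $\psi$ from Lemma \ref{lem:psi} for $\{a,\dots,b\}$, and let $\varphi_d = \psi(2X_d) \one\{X_d < 1/2\}$. Then $\delta = \frac12 \int_0^1 \psi \ge \alpha^2/(4b^2)$. On a menu of size $m$, the choice is uniform and the chosen coordinate of $X$ has density $m x^{m-1}$. Given the menu and the choice, $Y$ is therefore Bernoulli with mean $(1 \pm \zeta_m)/2$, where
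\[ \zeta_m = m 2^{-m} \int_0^1 \psi(x) x^{m-1} dx~. \]
We have $\zeta_m = 0$ for $a \le m \le b$, and $|\zeta_m| \le 2^{-m} \le 2^{-b-1}$ for $m > b$. The total variation distance for $n$ observations is thus at most $n 2^{-b-1} \le 1/2$. Since $n \ge 4$, we have $\lceil \log_2 n \rceil \le 3 \log n$, and so
\[ \rho_U \ge \frac{\alpha^2}{16 b^2} \ge \frac{1}{16} \min\left\{\frac14,~ \frac{\alpha^2}{9 \log^2 n}\right\}~. \]
The two lower bounds together give the claim.

\medskip \noindent \underline{Part 3: exogeneity alone}

Let the $Y_d$ be independent Bernoulli variables with mean $t \in \{2^{-1/a}, 1 - 2^{-1/a}\}$. For $m \ge a$, both $t^m$ and $(1-t)^m$ are at most $1/2$. Hence there is a $\xi_m \in [0,1]$ with
\[ t^m + \xi_m \big(1 - t^m - (1-t)^m\big) = \tfrac12~. \]
Facing a menu of size $m$ on which all potential outcomes agree, the individual chooses uniformly. Otherwise, the individual chooses uniformly among the treatments with $Y_d = 1$ with probability $\xi_m$, and uniformly among the rest with probability $1 - \xi_m$. For both values of $t$, $(Y,D)$ is uniform on $\{0,1\} \times M(z)$ given $Z = z$. The two-point inequality with $\tau = 0$ and $\delta = 2 \cdot 2^{-1/a} - 1$ gives $\rho_E \ge 2^{-1/a} - 1/2$. \qed

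\section{Details of Examples}

\subsection{Details of Example \ref{ex:2b}} \label{app:2b}

We use a classical result of \cite{lukacs1918}. Among polynomials $\tilde q$ of degree at most $b-1$ that are nonnegative on $[0,1]$ and satisfy $\tilde q(0) = 1$, the minimum of $\int_0^1 \tilde q$ is $1/\lfloor (b+1)^2/4 \rfloor$. By \eqref{eq:mix}, $W_K(\cS)$ is at least this minimum for every $K \ge b$.

Conversely, write a minimizer as $1 - \sum_{m=2}^b c_m x^{m-1}$. For fixed $m$, $h_m(r) - (r/(K-1))^{m-1} \to 0$ uniformly in $r$ as $K \to \infty$. Hence $\sum_m c_m h_m(r) \le 1 + \eta_K$ for all $r$, for some nonnegative $\eta_K \to 0$. The weights $c/(1 + \eta_K)$ are admissible, and their value of $\omega$ converges to the minimum.

\subsection{Details of Example \ref{ex:top}} \label{app:top}

For $\cS = \{a,\dots,K\}$, Lemma \ref{lem:lagrange} gives $q_{c^\ast} \ge 0$ and $\sum_r q_{c^\ast}(r) = a-1$. Since $q_{c^\ast}(r) = 1$ for $r \le a-2$, it follows that $q_{c^\ast}(r) = \one\{r \le a-2\}$. For any $Q \in \mathbf Q_U$ that rationalizes $P$, \eqref{eq:gap} then gives
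\[ L_d(c^\ast) = \E_Q[Y_d \one\{R_d \ge a-1\}]~, \qquad \omega_d(c^\ast) = Q\{R_d \le a-2\}~. \]
An individual with $R_d \le a-2$ never takes $d$. As in the proof of Theorem 3.2 of \cite{bai2024}, replace $Y_d$ on this event with an independent Bernoulli variable with mean $t_d \in [0,1]$, simultaneously for all $d$. This changes neither $P$ nor the distribution of potential treatments, and it makes $\theta_d$ equal to $L_d(c^\ast) + t_d\, \omega_d(c^\ast)$. Together with Theorem \ref{thm:bounds}, this proves \eqref{eq:top}. Because the distribution of potential treatments is unchanged, the same argument applies to any submodel of $\mathbf Q_U$ that restricts only that distribution and is consistent with $P$.

\end{document}
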